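# Existence of a nonsingular Bouligand generalized Jacobian for KKT systems with arbitrary convex constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Bouligand generalized Jacobian of a Karush–Kuhn–Tucker (KKT) mapping contains a nonsingular element. For every closed convex constraint set, and without convexity of the problem, we prove that it does unless the mapping vanishes to first order along a whole line through the solution. It follows that the weak second order condition (W-SOC) and the weak strict Robinson constraint qualification (W-SRCQ), in a form valid for all such sets, always guarantee a nonsingular element. This was known for nonlinear programming and was thought to be false for semidefinite programming; we show that the counterexample given for that case is incorrect. For nonlinear semidefinite programming the answer is complete: a nonsingular Bouligand element exists if and only if a nonsingular Clarke element does, and if and only if two explicit operators have no common null vector. For convex problems we also bound the inverse of the element polynomially. As an application, we obtain a quadratically convergent semismooth Newton method for semidefinite problems whenever a nonsingular element exists.

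**Key words:** generalized Jacobian, semismooth Newton method, nonlinear semidefinite programming, second order conditions, constraint qualifications, degenerate Monge–Ampère equation.

## 1 Introduction

We consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1}$$
in which $f:\mathbb X\to\mathbb R$ and $G:\mathbb X\to\mathbb Y$ are $C^2$ mappings between Euclidean spaces and $K\subseteq\mathbb Y$ is nonempty, closed and convex. Put $L(x,y)=f(x)+\langle y,G(x)\rangle$ and let $\Pi_K$ be the metric projection onto $K$. The KKT points of (1) are the zeros in $\mathbb Z=\mathbb X\times\mathbb Y$ of
$$F(x,y)=\big(\nabla_xL(x,y),\ \Pi_K(G(x)+y)-G(x)\big). \tag{2}$$
The Bouligand generalized Jacobian $\partial_BF(z)$ consists of the limits of Jacobians $F'(z^k)$ with $z^k\to z$. Its convex hull is the Clarke generalized Jacobian $\partial_CF(z)$.

The semismooth Newton method [16] solves one linear system with a generalized Jacobian at each step. Its classical analysis assumes that all elements at the solution $\bar z$ are nonsingular. For nonlinear semidefinite programming (NLSDP) this assumption is well understood and is restrictive [5, 18]. Feng, Ding and Li [8] observed that one nonsingular element can be enough, if a correction step keeps the iterates where that element is available. They left the underlying question open:

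> *When does $\partial_BF(\bar z)$ contain a nonsingular element?*

For nonlinear programming, the W-SOC and the W-SRCQ suffice by a result of Izmailov and Solodov [10, Proposition 6]. For the NLSDP, [8] obtains a nonsingular Bouligand element when one of the two conditions is replaced by its strong form, or when strict complementarity fails by at most one eigenvalue. Under the two weak conditions alone it obtains a Clarke element, and [8, Example 2] asserts that all Bouligand elements may then be singular. The extension to $C^2$-cone reducible sets is posed there as a further problem.

Bao, Ding, Feng and Li [2] later related the weak conditions to injectivity of the differential of $F$ along a stratum of constant inertia. They showed that this injectivity is necessary for a nonsingular Clarke element. The use of selected nonsingular elements has also been developed for polyhedral projections [7] and for sparse NLSDP [12].

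In this paper we prove the following.

1. **Arbitrary sets.** If $F$ is not flat along a line through $\bar z$, then $F'$ has a uniformly bounded inverse on a fixed proportion of every small ball around $\bar z$ (Theorem 1). The W-SOC and the W-SRCQ exclude such lines (Theorem 2). For $C^2$-cone reducible sets the absence of a flat line is also necessary for this conclusion (Theorem 3).
2. **Conditioning.** For convex problems, some Bouligand element has an inverse bounded by a polynomial that does not depend on $K$ (Theorem 4).
3. **The NLSDP.** The Bouligand and Clarke questions have the same answer, given by one linear system (Theorem 5). In particular, [8, Example 2] is incorrect. The two weak conditions hold exactly when some Bouligand element defines a strictly convex Newton subproblem with independent constraints (Theorem 6).

The proof of Theorem 1 uses that $F$ is, up to an invertible factor, the gradient of the augmented Lagrangian. If all Bouligand elements are singular, a rescaled limit of this function solves the degenerate Monge–Ampère equation. Solutions of that equation have constant gradient along lines. This fact is classical for smooth functions [9] and is due to Jerrard and Pakzad [11] at the regularity needed here.

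Section 2 collects preliminaries. Section 3 treats general sets and Section 4 the NLSDP. Section 5 gives the resulting Newton method, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\bar z=(\bar x,\bar y)$ is a KKT point, $N=\dim\mathbb Z$, and
$$Q=\nabla^2_{xx}L(\bar x,\bar y),\qquad J=G'(\bar x),\qquad \bar u=G(\bar x),\qquad \bar a=\bar u+\bar y .$$
We write $\mathbb B(z,r)$ for closed balls and $\sigma_{\min}$ for the least singular value. The indicator and support functions of $K$ are $\delta_K$ and $\sigma(\cdot,K)$. Its tangent cone, second order tangent set and normal cone are $\mathcal T_K$, $\mathcal T^2_K$ and $\mathcal N_K$.

### 2.1 Rescalings of the KKT mapping

For a mapping $D:\mathbb Y\to\mathbb Y$, linear or not, define
$$\mathcal U[D](d,\eta)=\big(Qd+J^*\eta,\ D(Jd+\eta)-Jd\big). \tag{3}$$
The mapping $F$ is differentiable at $(x,y)$ exactly when $\Pi_K$ is differentiable at $G(x)+y$. Hence $\partial_BF(\bar z)=\{\mathcal U[V]\mid V\in\partial_B\Pi_K(\bar a)\}$, and likewise for $\partial_C$.

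For $t>0$ put
$$F_t(w)=F(\bar z+tw)/t,\qquad D_t(b)=\big(\Pi_K(\bar a+tb)-\bar u\big)/t .$$
Then $F_t-\mathcal U[D_t]\to0$ uniformly on bounded sets as $t\downarrow0$. Like $\Pi_K$, each $D_t$ is firmly nonexpansive and is the gradient of a convex function. Its derivatives are therefore self-adjoint with spectrum in $[0,1]$. By the Arzelà–Ascoli theorem, every sequence $t_k\downarrow0$ has a subsequence along which $D_{t_k}$ converges locally uniformly to a mapping with the same properties.

Let $D=\nabla\psi$ be any mapping with these properties. Define the augmented Lagrangian
$$\phi(d,\eta)=\tfrac12\langle d,Qd\rangle+\tfrac12\|Jd+\eta\|^2-\psi(Jd+\eta)-\tfrac12\|\eta\|^2$$
and the invertible operator $T(p,q)=(p-J^*q,q)$. Differentiation gives
$$T\,\mathcal U[D]=(\nabla_d\phi,\,-\nabla_\eta\phi). \tag{4}$$
If $Q\succeq0$, then $\phi$ is convex in $d$ and concave in $\eta$, so $T\,\mathcal U[D]$ is monotone.

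### 2.2 The weak conditions for a general convex set

We use the second subderivatives [17, Definition 13.3] of the indicator and support functions:
$$s(v)=\liminf_{t\downarrow0,\ v'\to v}\frac{\delta_K(\bar u+tv')-t\langle\bar y,v'\rangle}{t^2/2},\qquad
s^\circ(\eta)=\liminf_{t\downarrow0,\ \eta'\to\eta}\frac{\sigma(\bar y+t\eta',K)-\langle\bar y+t\eta',\bar u\rangle}{t^2/2}.$$
Both take values in $[0,\infty]$.

**Definition 1.** The *W-SOC* holds at $\bar z$ if
$$\langle d,Qd\rangle+\max\{s(Jd),s(-Jd)\}>0\quad\text{for all }d\ne0 .$$
The *W-SRCQ* holds at $\bar z$ if
$$\max\{s^\circ(\eta),s^\circ(-\eta)\}>0\quad\text{for all }\eta\neq0\text{ with }J^*\eta=0 .$$

**Lemma 1.**

(i) If $t_k\downarrow0$ and $D_{t_k}(\tau(v+\eta))\to\tau v$ for all $\tau\in[0,1]$, then $s(v)\le\langle v,\eta\rangle$ and $s^\circ(\eta)\le\langle v,\eta\rangle$.

(ii) Let $\Pi_K$ be directionally differentiable at $\bar a$. Then $s(v)=0$ if and only if $\Pi_K'(\bar a;v)=v$, and $s^\circ(\eta)=0$ if and only if $\Pi_K'(\bar a;\eta)=0$.

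*Proof.* (i) Put $b=v+\eta$, $v_k=D_{t_k}(b)$ and $\eta_k=b-v_k$. Then $(v_k,\eta_k)\to(v,\eta)$ and $\bar y+t_k\eta_k\in\mathcal N_K(\bar u+t_kv_k)$. The function $\frac12\operatorname{dist}^2(\cdot,K)$ has gradient $I-\Pi_K$. Integrating this gradient from $\bar a$ to $\bar a+t_kb$ gives
$$\tfrac12\|\bar y+t_k\eta_k\|^2-\tfrac12\|\bar y\|^2=t_k\langle\bar y,b\rangle+\tfrac12t_k^2\langle\eta,b\rangle+o(t_k^2).$$
Hence $-2\langle\bar y,v_k\rangle/t_k\to\langle v,\eta\rangle$, which proves the first bound. The second follows from
$$\sigma(\bar y+t_k\eta_k,K)-\langle\bar y+t_k\eta_k,\bar u\rangle=t_k\langle\bar y+t_k\eta_k,v_k\rangle=\tfrac12t_k^2\langle v,\eta\rangle+o(t_k^2).$$

(ii) Both "if" parts follow from (i).

Suppose $s(v)=0$. There are $t_k\downarrow0$ and $v_k'\to v$ with $\bar u+t_kv_k'\in K$ and $\langle\bar y,v_k'\rangle=o(t_k)$. For $v_k=D_{t_k}(v)$, the projection inequality gives $\langle\bar y+t_k(v-v_k),v_k'-v_k\rangle\le0$. Since $\langle\bar y,v_k\rangle\le0$, we get $\langle v-v_k,v'_k-v_k\rangle\le o(1)$. Thus $v_k\to v$.

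Suppose $s^\circ(\eta)=0$, and let $t_k$ and $\eta_k$ realize the lower limit. For $v_k=D_{t_k}(\eta)$ we have $\langle\bar y+t_k\eta_k,v_k\rangle\le o(t_k)$. The projection inequality gives $\langle\bar y+t_k(\eta-v_k),v_k\rangle\ge0$. Subtracting yields $v_k\to0$. $\square$

Suppose now that $K$ is *$C^2$-cone reducible* at $\bar u$. This means that $K=\Xi^{-1}(K_0)$ near $\bar u$, where $K_0$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(\bar u)=0$ and $\Xi'(\bar u)$ is onto. Write $\bar y=\Xi'(\bar u)^*\bar\lambda$ and put
$$S=\nabla^2\langle\bar\lambda,\Xi\rangle(\bar u),\qquad C=\mathcal T_K(\bar u)\cap\bar y^\perp .$$
Then $\operatorname{lin}C=\operatorname{Null}\Xi'(\bar u)$. By [4, Section 3.4.4] and [13, Theorem 6.2], $s$ is the convex function
$$s(v)=\langle v,Sv\rangle=-\sigma(\bar y,\mathcal T_K^2(\bar u,v))\ \text{ for }v\in C,\qquad s(v)=\infty\ \text{ for }v\notin C. \tag{5}$$
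By [3, Theorem 7.2], $\Pi'_K(\bar a;b)$ exists and is the minimizer of $\|\cdot-b\|^2+s$. Thus
$$\Pi_K'(\bar a;v+\eta)=v\iff v\in C\ \text{ and }\ \eta-Sv\in\mathcal N_C(v). \tag{6}$$

By (5), the W-SOC is a condition only on those $d$ with $Jd\in\operatorname{lin}C$. By (6) and Lemma 1(ii), $s^\circ(\pm\eta)=0$ exactly when $\eta\in C^\perp$, so the W-SRCQ reads $J\mathbb X+\operatorname{aff}C=\mathbb Y$. For these sets, Definition 1 therefore coincides with [8, Definitions 7 and 8].

### 2.3 Gradient mappings of low rank

We need two known results. The first is the weak continuity of minors [6, Theorem 8.20]. If $\Phi_j\to\Phi$ locally uniformly, with locally bounded Lipschitz constants, then every minor of $\Phi_j'$ converges to that of $\Phi'$ in the sense of distributions.

The second is the following special case of [11, Theorem 4 of the arXiv version].

**Proposition 1 (Jerrard and Pakzad).** Let $O\subset\mathbb R^N$ be bounded and open, and let $1\le k<N$. Suppose that $\phi$ has a Lipschitz gradient on $O$ and $\operatorname{rank}\nabla^2\phi\le k$ almost everywhere. Then $O$ is a disjoint union of sets $E_0,\dots,E_k$ with two properties:

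- each set $O_j=E_0\cup\dots\cup E_j$ is open;
- each $z\in E_j$ lies in an affine subspace $\mathbb P$ of dimension $N-j$ such that $\nabla\phi$ is constant on the component of $\mathbb P\cap O_j$ containing $z$.

**Lemma 2.** Let $\phi:\mathbb R^N\to\mathbb R$ have a Lipschitz gradient, and let $\operatorname{rank}\nabla^2\phi\le k<N$ almost everywhere. Then $\nabla\phi$ is constant on an affine subspace of dimension $N-k$.

*Proof.* We may take $k$ minimal, and the case $k=0$ is trivial. Choose a point $z$ at which $\nabla^2\phi(z)$ exists and has rank $k$. Apply Proposition 1 to an open ball $O$ centered at $z$, and let $z\in E_j$. The directions of $\mathbb P$ lie in $\operatorname{Null}\nabla^2\phi(z)$. Hence $j=k$, $O_j=O$ and $\mathbb P=z+\operatorname{Null}\nabla^2\phi(z)$. Since the radius is arbitrary, $\nabla\phi$ is constant on all of $\mathbb P$. $\square$

## 3 Existence of nonsingular elements for general convex sets

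**Definition 2.** A subspace $W\subseteq\mathbb Z$ is *flat* at $\bar z$ if there is a sequence $t_k\downarrow0$ such that $F(\bar z+t_kw)=o(t_k)$ for every $w\in W$. We denote by $\nu(\bar z)$ the largest dimension of a flat subspace.

If $\Pi_K$ is directionally differentiable at $\bar a$, flatness means that $F'(\bar z;\cdot)$ vanishes on $W$. The condition $\nu(\bar z)=0$ excludes only whole lines. It allows rays of solutions and requires no error bound.

### 3.1 Sufficient conditions

**Theorem 1.** Let $K$ be any nonempty closed convex set, let $\bar z$ be a KKT point of (1), and put $\nu=\nu(\bar z)$. There is $c>0$ with the following property. For all small $r>0$, the Jacobian $F'$ has at least $N-\nu$ singular values not less than $c$ on a subset of $\mathbb B(\bar z,r)$ of relative measure at least $c$.

In particular, some element of $\partial_BF(\bar z)$ has nullity at most $\nu$. If no line is flat, some element is nonsingular.

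*Proof.* We may assume $\nu<N$. Suppose the first assertion fails. For each integer $j\ge1$, it then fails with $c=j^{-N-1}$ at some radius $r_j<1/j$. Put $t_j=r_j/j$.

The mappings $F_{t_j}$ have a common Lipschitz constant on the balls $\mathbb B(0,j)$, and $F_{t_j}'(w)=F'(\bar z+t_jw)$. Outside a subset of $\mathbb B(0,j)$ of measure at most $\operatorname{vol}\mathbb B(0,1)/j$, the $(N-\nu)$-th largest singular value of $F'_{t_j}$ is less than $j^{-N-1}$. Therefore all minors of order $N-\nu$ of $F_{t_j}'$ tend to zero in $L^1_{\rm loc}$.

Along a subsequence, $F_{t_j}$ converges locally uniformly to a mapping $\Phi=\mathcal U[D]$ as in Section 2.1. By the weak continuity of minors,
$$\operatorname{rank}\Phi'\le N-\nu-1\quad\text{almost everywhere}.$$
By (4), $\Phi$ is an invertible linear operator composed with a Lipschitz gradient. Lemma 2 shows that $\Phi$ is constant on $w_0+W$ for some $w_0$ and some subspace $W$ of dimension $\nu+1$. Since $\Phi$ is globally Lipschitz, $\|\Phi\|\le M$ on $W$ for some $M$.

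We now pass to larger scales. For each integer $i$, choose $j(i)$ in the subsequence such that $t_{j(i)}\le i^{-2}$ and $\|F_{t_{j(i)}}-\Phi\|\le1$ on $\mathbb B(0,i^2)$. Then $\tau_i=i\,t_{j(i)}\to0$. For $w\in W$ and $i\ge\|w\|$,
$$\|F_{\tau_i}(w)\|=\|F_{t_{j(i)}}(iw)\|/i\le(M+1)/i .$$
Thus $W$ is flat, contrary to the definition of $\nu$.

The remaining assertions follow by taking a cluster point of these Jacobians as $r\downarrow0$. $\square$

**Theorem 2.** Let $K$ be any nonempty closed convex set. If the W-SOC and the W-SRCQ hold at $\bar z$, then $\nu(\bar z)=0$, and $\partial_BF(\bar z)$ contains a nonsingular element.

*Proof.* Let $(d,\eta)$ belong to a subspace that is flat along $t_k$. Then $Qd+J^*\eta=0$, and $D_{t_k}(\tau(Jd+\eta))\to\tau Jd$ for every real $\tau$. Lemma 1(i), applied to $\pm(Jd,\eta)$, gives
$$\max\{s(\pm Jd),\,s^\circ(\pm\eta)\}\le\langle Jd,\eta\rangle=-\langle d,Qd\rangle .$$
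The W-SOC forces $d=0$. Then $J^*\eta=0$ and $s^\circ(\pm\eta)=0$, so the W-SRCQ forces $\eta=0$. Now apply Theorem 1. $\square$

*Remark 1.* Theorem 1 also shows that a local bound $\|F(z)\|\ge c\|z-\bar z\|$ forces a nonsingular Bouligand element at any KKT point. This is false for general Lipschitz mappings, as $z\mapsto(\|z\|,0)$ on $\mathbb R^2$ shows. The proof of Theorem 1 uses only that $\Pi_K$ is a Lipschitz gradient. It therefore applies equally to the proximal mapping of any closed proper convex function.

### 3.2 Necessary conditions

Let $\rho(r,c)$ be the relative measure in $\mathbb B(\bar z,r)$ of the set where $\sigma_{\min}(F')\ge c$. If $\nu(\bar z)=0$, Theorem 1 gives $\liminf_{r\downarrow0}\rho(r,c)>0$ for some $c>0$. The next theorem is the converse.

**Theorem 3.** Assume one of the following:

- (A) $K$ is $C^2$-cone reducible at $\bar u$;
- (B) $Q\succeq0$ and $\Pi_K$ is directionally differentiable at $\bar a$.

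If $\nu(\bar z)>0$, then $\rho(r,c)\to0$ as $r\downarrow0$ for every $c>0$. Under (A), $\nu(\bar z)$ is the dimension of
$$\mathbb W=\{(d,\eta)\mid Qd+J^*\eta=0,\ \ Jd\in\operatorname{lin}C,\ \ \eta-SJd\in C^\perp\}. \tag{7}$$
Under (B), $\nu(\bar z)=0$ if and only if the W-SOC and the W-SRCQ hold.

*Proof.* Under (A), (6) shows that $F'(\bar z;w)=F'(\bar z;-w)=0$ exactly when $w\in\mathbb W$.

Under (B), suppose the W-SOC fails at $d$. Then $Qd=0$ and $s(\pm Jd)=0$, so $(d,0)$ spans a flat line by Lemma 1(ii). Likewise, if the W-SRCQ fails at $\eta$, then $(0,\eta)$ spans a flat line. With Theorem 2, this proves the last two assertions.

Now let $w=(d,\eta)$ span a flat line, and put $v=Jd$ and $D=\Pi_K'(\bar a;\cdot)$. As $z=(x,y)\to\bar z$ through points of differentiability,
$$F'(z)w=\big(0,\ \Pi_K'(G(x)+y)(v+\eta)-v\big)+o(1).$$
By Fubini's theorem, it suffices to prove that $D_t'(\cdot)(v+\eta)\to v$ in $L^2_{\rm loc}$.

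We have $D_t'\to D'$ weakly\* in $L^\infty$. Also $\|Vb\|^2\le\langle b,Vb\rangle$ for $V=D_t'$ and for $V=I-D_t'$. Hence, for fixed $b$ and with convergence in $L^2_{\rm loc}$,
$$D'b=0\text{ a.e.}\ \Rightarrow\ D_t'b\to0,\qquad D'b=b\text{ a.e.}\ \Rightarrow\ D_t'b\to b. \tag{8}$$

*Case (A).* By (6), $D$ is invariant under translations along $\eta-Sv\in C^\perp$. So $D_t'(\cdot)(\eta-Sv)\to0$ by (8). It remains to show that $\Pi_K'(a)(v+Sv)\to v$ as $a\to\bar a$ through points of differentiability.

Write $u=\Pi_K(a)$ and $a=u+\Xi'(u)^*\lambda$ with $\lambda\in\mathcal N_{K_0}(\Xi(u))$. Then $(u,\lambda)\to(\bar u,\bar\lambda)$, and the projection $v_a$ of $v$ onto $\operatorname{Null}\Xi'(u)$ tends to $v$. Take a $C^1$ curve $u(\tau)$ in the level set of $\Xi$ through $u$, with initial velocity $v_a$. Differentiating the identity $\Pi_K\big(u(\tau)+\Xi'(u(\tau))^*\lambda\big)=u(\tau)$ gives
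$$\Pi_K'(a)\big(v_a+\nabla^2\langle\lambda,\Xi\rangle(u)v_a\big)=v_a .$$
The required limit follows.

*Case (B).* We have $D(\tau(v+\eta))=\tau v$ for all $\tau$. Firm nonexpansiveness gives
$$\langle D(b)-\tau v,\ b-D(b)-\tau\eta\rangle\ge0\quad\text{for all }b\text{ and }\tau .$$
Taking $b=0$ and using $\langle v,\eta\rangle=-\langle d,Qd\rangle\le0$, we get $\langle v,\eta\rangle=0$. The left side is then affine in $\tau$, so $\langle D(b),\eta\rangle+\langle b-D(b),v\rangle=0$ for all $b$.

Every derivative $V=D'(b)$ therefore satisfies $V(v-\eta)=v$ and $(I-V)(v-\eta)=-\eta$. Thus $\langle v-\eta,V(I-V)(v-\eta)\rangle=0$. Since $V(I-V)\succeq0$, this gives $V\eta=0$ and $Vv=v$. Now apply (8). $\square$

*Remark 2.* Theorem 3 must be stated in terms of density, because a nonsingular element can come from a set of density zero. Take $K=\{u\in\mathbb R^3\mid u_3\ge(u_1^4+u_2^4)^{1/4}\}$, $\bar y=(1,0,-1)$, $G(x)=x\bar y$, $f(x)=-2x$ and $\bar x=0$. Then $C=\mathbb R_+(1,0,1)$ and $(0,e_2)\in\mathbb W$. The boundary of $K$ has zero curvature along $C\setminus\{0\}$. So for $t>0$, $V=\Pi_K'(\bar y+t(1,0,1))$ is the orthogonal projector onto $\bar y^\perp$, and $\mathcal U[V]$ is nonsingular. Section 4 shows that this cannot happen for the NLSDP.

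### 3.3 A polynomial bound for convex problems

Theorem 1 gives no estimate of the inverse. When $Q\succeq0$, a different argument does. Put
$$\mu=\liminf_{w\to0}\frac{\max\{\|F(\bar z+w)\|,\|F(\bar z-w)\|\}}{\|w\|},\qquad \kappa=1+\|J\|+\|Q\| .$$
Under (B), Theorem 3 shows that $\mu>0$ if and only if the W-SOC and the W-SRCQ hold.

**Theorem 4.** Let $K$ be any nonempty closed convex set. If $Q\succeq0$ and $\mu>0$, then some $\mathcal U\in\partial_BF(\bar z)$ satisfies
$$\|\mathcal U^{-1}\|\le(2\kappa)^{11}N^{9/2}\mu^{-4}.$$

The proof differentiates the inverse mapping at a typical right-hand side, in the spirit of genericity results such as [15]. It uses the variation estimate for monotone mappings of Alberti and Ambrosio [1]. We apply that estimate on coordinate planes to keep the dependence on $N$ polynomial.

**Lemma 3.** Let $\Psi:\mathbb R^N\to\mathbb R^N$ be strongly monotone and $\ell$-Lipschitz, with $\Psi(0)=0$. Suppose that $\max\|\Psi(\pm e)\|\ge m>0$ for all unit vectors $e$. Then $\Psi$ is differentiable at some point $w$ with
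$$\|w\|\le32N\ell^2/m^2,\qquad \|\Psi'(w)^{-1}\|\le2^{11}N^{9/2}\ell^3/m^4 .$$

*Proof.* The mapping $\Psi$ is a bi-Lipschitz bijection with monotone inverse. Let $H=\operatorname{conv}\Psi(\mathbb B(0,1))$. Given a unit vector $e$, choose its sign so that $\|\Psi(e)\|\ge m$, and put $z=\Psi(e)/(2\ell)\in\mathbb B(0,1)$. By monotonicity,
$$\langle\Psi(e)-\Psi(z),e\rangle\ge\langle\Psi(e)-\Psi(z),z\rangle\ge m^2/(4\ell).$$
So $H$ has width at least $m^2/(4\ell)$ in every direction. By John's theorem, $H$ contains an ellipsoid whose $N$-fold dilate contains $H$. Hence $H$ contains a ball $\mathbb B(p_0,r)$ with $r=m^2/(8N\ell)$.

Let $p\in\mathbb B(p_0,r/2)$ and $w=\Psi^{-1}(p)$. For $\|z\|\le1$, monotonicity gives
$$\langle\Psi(z)-p,w\rangle\le\langle\Psi(z)-p,z\rangle\le2\ell .$$
Thus $\langle q-p,w\rangle\le2\ell$ for all $q\in H$, and so $\|w\|\le R:=4\ell/r$.

The cube of side $\theta=r/\sqrt N$ centered at $p_0$ lies in $\mathbb B(p_0,r/2)$. On this cube the components of $\Sigma=\frac{\theta}{2R}\Psi^{-1}$ lie in $[-\theta/2,\theta/2]$. The derivative $\partial_i\Sigma_i$ is nonnegative and has mean at most $1$.

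For $i\ne j$, freeze the other coordinates. Then $\chi=(\Sigma_i,\Sigma_j)$ is a monotone Lipschitz mapping on a square of side $\theta$. The mapping $I+\chi$ is injective, with image in a square of side $2\theta$. By the area formula, $\det(I+\chi')$ has mean at most $4$. Since $\|(I+\chi')^{-1}\|\le1$, Cramer's rule gives $|\partial_j\Sigma_i|\le\det(I+\chi')$.

By Fubini's theorem, $\|\Sigma'\|$ has mean at most $4N^2$ on the cube. So at some point $p$ of the cube, $\Psi^{-1}$ is differentiable and $\|(\Psi^{-1})'(p)\|\le8N^2R/\theta$. The point $w=\Psi^{-1}(p)$ has the stated properties. $\square$

*Proof of Theorem 4.* By (4), $\Psi_t=T\,\mathcal U[D_t]+tI$ is strongly monotone. The Hessians of the corresponding $\phi$ have spectrum in $[-1,\ \|Q\|+\|J\|^2+1]$, so $\Psi_t$ is $(\kappa^2+t)$-Lipschitz. Since $\|T^{\pm1}\|\le\kappa$, Lemma 3 applies with $m=\mu/\kappa-o(1)$ as $t\downarrow0$.

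The lemma gives bounded points $(d_t,\eta_t)$ at which $\Psi_t'=T\,\mathcal U[V_t]+tI$, where $V_t=\Pi_K'(\bar a+t(Jd_t+\eta_t))$. Any cluster point $V$ of $V_t$ lies in $\partial_B\Pi_K(\bar a)$ and satisfies
$$\|(T\,\mathcal U[V])^{-1}\|\le2^{11}N^{9/2}\kappa^{10}\mu^{-4}.$$
Multiplying by $\|T\|$ proves the claim. $\square$

## 4 The characterizations for nonlinear semidefinite programming

We now consider
$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathbb S^n_+, \tag{9}$$
so that $G=(h,g)$, $K=\{0\}\times\mathbb S^n_+$ and $y=(\xi,\Gamma)$. Let $\Pi$ denote the projection onto the positive semidefinite cone of any order.

Write $\bar A=g(\bar x)+\bar\Gamma=P\operatorname{Diag}(\lambda)P^T$, with $P$ orthogonal and $\lambda$ nonincreasing. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and put $\widetilde H=P^THP$. For a mapping $\mathcal W$ on $\mathbb S^{|\beta|}$, define
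$$\mathcal V_{\mathcal W}(H)=P\begin{bmatrix}\widetilde H_{\alpha\alpha}&\widetilde H_{\alpha\beta}&\Omega\circ\widetilde H_{\alpha\gamma}\\ *&\mathcal W(\widetilde H_{\beta\beta})&0\\ *&0&0\end{bmatrix}P^T,\qquad\Omega_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}, \tag{10}$$
where the starred blocks are given by symmetry.

We use the following facts from [14, 18, 19].

- The mapping $\Pi$ is strongly semismooth, and $\Pi'(\bar A;\cdot)=\mathcal V_\Pi$.
- We have $\partial_B\Pi(\bar A)=\{\mathcal V_{\mathcal W}\mid\mathcal W\in\partial_B\Pi(0)\}$, and likewise for $\partial_C$.
- The mapping $\Pi$ is differentiable exactly at the nonsingular matrices, and it is analytic there.

By homogeneity, $\partial_B\Pi(0)$ is the closure of $\{\Pi'(M)\mid\det M\ne0\}$.

Let $\mathcal U_{\mathcal W}$ be (3) with $D(\xi,H)=(0,\mathcal V_{\mathcal W}(H))$. Up to the sign of one block row, $\mathcal U_0$ and $\mathcal U_I$ are the two elements used in [8].

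For a positive definite $R\in\mathbb S^{|\beta|}$ and $0\le j\le|\beta|$, let $M_j(R)$ be obtained from $R$ by changing the signs of all but its $j$ largest eigenvalues, with ties broken arbitrarily. Put $\mathcal U^{j}(R)=\mathcal U_{\Pi'(M_j(R))}$. These $|\beta|+1$ Bouligand elements run from $\mathcal U_0$ to $\mathcal U_I$.

**Theorem 5.** Let $\bar z$ be any KKT point of (9).

(i) The space $\operatorname{Null}\mathcal U_0\cap\operatorname{Null}\mathcal U_I$ lies in the null space of every element of $\partial_CF(\bar z)$. It equals the null space of some element of $\partial_BF(\bar z)$.

(ii) The following are equivalent, and they hold under the W-SOC and the W-SRCQ:

- (a) $\partial_BF(\bar z)$ contains a nonsingular element;
- (b) $\partial_CF(\bar z)$ contains a nonsingular element;
- (c) $\operatorname{Null}\mathcal U_0\cap\operatorname{Null}\mathcal U_I=\{0\}$;
- (d) for some $j$, $\mathcal U^j(R)$ is nonsingular for almost every positive definite $R$.

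(iii) If $Q\succeq0$ and $\mathcal U_C\in\partial_CF(\bar z)$ is nonsingular, then some $\mathcal U_B\in\partial_BF(\bar z)$ satisfies
$$\|\mathcal U_B^{-1}\|\le4(2\kappa)^{11}N^{9/2}\|\mathcal U_C^{-1}\|^4 .$$

*Proof.* For $w=(d,\Delta\xi,\Delta\Gamma)$ put $Bw=P_\beta^T(g'(\bar x)d+\Delta\Gamma)P_\beta$. Let $E$ be the isometry $Y\mapsto(0,0,P_\beta YP_\beta^T)$. Then
$$\mathcal U_{\mathcal W}(w)=\mathcal U_0w+E\,\mathcal W(Bw),$$
and $\Phi:=F'(\bar z;\cdot)=\mathcal U_\Pi$. With $|Y|=(Y^2)^{1/2}$, we obtain
$$\Phi(w)+\Phi(-w)=E|Bw|,\qquad\Phi(w)-\Phi(-w)=2\,\mathcal U_0w+EBw. \tag{11}$$

(i) By (11), $\Phi(\pm w)=0$ exactly when $Bw=0$ and $\mathcal U_0w=0$. This is the same as $\mathcal U_0w=\mathcal U_Iw=0$, and it implies $\mathcal U_{\mathcal W}w=0$ for every linear $\mathcal W$. The space in (i) thus has dimension $\nu(\bar z)$, and Theorem 1 supplies the required element.

(ii) By (i), conditions (a)–(c) are equivalent. By Theorem 2 they follow from the two weak conditions. Clearly (d) implies (a).

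Assume (a). Let $\mathcal S_j$ be the set of nonsingular matrices in $\mathbb S^{|\beta|}$ with $j$ positive eigenvalues, which is open and connected. For some $j$, the analytic function $M\mapsto\det\mathcal U_{\Pi'(M)}$ does not vanish identically on $\mathcal S_j$. Its zero set $Z\subset\mathcal S_j$ has measure zero. If $\mathcal U^j(R)$ is singular, then $R=|M_j(R)|$ lies in the image of $Z$ under the Lipschitz mapping $|\cdot|$. That image has measure zero, which proves (d).

(iii) Every $\mathcal W\in\partial_C\Pi(0)$ satisfies $\|\mathcal W-\frac12I\|\le\frac12$. By (11),
$$\|\mathcal U_{\mathcal W}w\|\le\tfrac12\|\Phi(w)-\Phi(-w)\|+\tfrac12\|\Phi(w)+\Phi(-w)\|\le\sqrt2\,\max\|\Phi(\pm w)\| .$$
Hence $\mu^{-1}\le\sqrt2\,\|\mathcal U_C^{-1}\|$, and Theorem 4 applies. $\square$

*Remark 3.* Condition (c) is injectivity of the differential of $F$ along the inertia stratum, so the implication from (b) to (c) is the one found in [2]. For $|\beta|\le1$, part (ii) recovers [8, Proposition 3]. Working block by block, one obtains (i), (iii) and the equivalence of (a)–(c) for finite products of semidefinite cones.

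**Example 1.** The problem in [8, Example 2] is $\min\{0\mid X_{12}=0,\ X\in\mathbb S^2_+\}$, with the KKT point at the origin. The elements of $\partial_B\Pi(0)$ listed there are entrywise multiplications in the standard basis. Their conjugates by orthogonal matrices are missing.

Take $p=(1,1)^T/\sqrt2$, $q=(1,-1)^T/\sqrt2$, $M=pp^T-qq^T$ and $\mathcal W=\Pi'(M)$. A null vector of $\mathcal U_{\mathcal W}$ has $\Delta X$ diagonal, $\Delta\Gamma=-\frac12\Delta\xi\,M$, and
$$p^T\Delta\Gamma p=0,\qquad q^T\Delta Xq=0,\qquad p^T\Delta Xq=p^T\Delta\Gamma q .$$
The first equation gives $\Delta\xi=0$ and $\Delta\Gamma=0$. The other two give $\Delta Xq=0$, so $\Delta X=0$. Thus this Bouligand element is nonsingular.

A gap between the two Jacobians does occur for generalized equations $0\in Qx+J^*\mathcal N_K(Jx)$ in which $Q$ is not self-adjoint. The gradient structure in Theorem 1 is therefore essential.

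**Example 2.** Let $K=\mathbb S^3_+$ and $\mathbb L=\{H\in\mathbb S^3\mid He_3=0\}$, and fix an isomorphism $\iota:\mathbb R^3\to\mathbb L$. On $\mathbb X=\mathbb S^3\times\mathbb L$ put $J(X,Y)=X$ and $Q(X,Y)=(-Y,\iota(Xe_3))$, and consider the solution at the origin. The null vectors of $\mathcal U[V]$ correspond bijectively to the matrices $H\in\mathbb L$ with $VH\in\mathbb L$.

Let $M\in\mathbb S^3$ be nonsingular. Its positive or its negative spectral subspace has dimension at least two, and so contains some $p\ne0$ orthogonal to $e_3$. Then $H=pp^T\in\mathbb L$ and $\Pi'(M)H\in\{H,0\}$. Hence all Bouligand elements are singular.

For a unit vector $p$, the operator $H\mapsto(p^THp)pp^T$ is the limit of $\Pi'((1+\varepsilon)pp^T-I)$ as $\varepsilon\downarrow0$. Let $V$ be the average of these operators over the directions $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$, which are linearly independent. If $H\in\mathbb L$ and $(VH)e_3=0$, then $p^THp=0$ for all three directions, and so $H=0$. Thus $\mathcal U[V]$ is a nonsingular Clarke element.

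We next determine exactly what the two weak conditions express, without assuming convexity. Call an element $\mathcal U[V]\in\partial_CF(\bar z)$ *of minimum type* if $\operatorname{Im}J+\operatorname{Im}V=\mathbb Y$ and
$$\langle d,Qd\rangle+\langle Jd,\eta\rangle>0\quad\text{whenever }d\ne0\text{ and }V(Jd+\eta)=Jd .$$
Such an element is nonsingular. Its Newton equation is the optimality system of a quadratic program with independent equality constraints and a positive definite reduced Hessian.

**Theorem 6.** The W-SOC and the W-SRCQ hold at a KKT point $\bar z$ of (9) if and only if $\partial_BF(\bar z)$ contains an element of minimum type.

*Proof.* Recall from [18] that $\operatorname{aff}C$ consists of the pairs $(0,H)$ with $\widetilde H_{\beta\gamma}=0$ and $\widetilde H_{\gamma\gamma}=0$. The space $\operatorname{lin}C$ is cut out by the further equation $\widetilde H_{\beta\beta}=0$. For $Jd\in\operatorname{aff}C$ put $X(d)=P_\beta^T(g'(\bar x)d)P_\beta$ and
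$$q(d)=\langle d,Qd\rangle-2\sum_{i\in\alpha,\,j\in\gamma}\frac{\lambda_j}{\lambda_i}\big(P^T(g'(\bar x)d)P\big)_{ij}^2 .$$
The W-SOC says that $q(d)>0$ for all such $d\ne0$ with $X(d)=0$.

Let $\mathcal U[V]=\mathcal U_{\mathcal W}$. By (10), $\operatorname{Im}V$ consists of the $(0,H)\in\operatorname{aff}C$ with $\widetilde H_{\beta\beta}\in\operatorname{Im}\mathcal W$. Write $\eta=(\Delta\xi,\Delta\Gamma)$ and $Y=P_\beta^T\Delta\Gamma P_\beta$. The equation $V(Jd+\eta)=Jd$ gives
$$Jd\in\operatorname{aff}C,\qquad\mathcal W(X(d)+Y)=X(d),\qquad\langle d,Qd\rangle+\langle Jd,\eta\rangle=q(d)+\langle X(d),Y\rangle. \tag{12}$$
Since $\operatorname{lin}C\subseteq\operatorname{Im}V\subseteq\operatorname{aff}C$, an element of minimum type yields both weak conditions.

Conversely, assume the two conditions and put $\mathbb L=\{X(d)\mid Jd\in\operatorname{aff}C\}$. Consider the problem of minimizing $0$ over the variable $X\in\mathbb L$ subject to $X\succeq0$. It satisfies Theorem 5(ii)(c) at the origin, so it has a nonsingular element given by some $\Pi'(M)$.

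Let $U$ be the positive spectral subspace of $M$, and let $\mathbb S(U)$ denote the symmetric matrices with range in $U$. The operator $\Pi'(M)$ fixes $\mathbb S(U)$ and annihilates $\mathbb S(U^\perp)$. Nonsingularity therefore implies
$$\mathbb L\cap\mathbb S(U)=\{0\},\qquad\mathbb L^\perp\cap\mathbb S(U^\perp)=\{0\}. \tag{13}$$

Take $\mathcal W=\Pi'(M_\tau)$, where $M_\tau$ equals $I$ on $U$ and $-\tau I$ on $U^\perp$, with $\tau>0$. Its null space is $\mathbb S(U^\perp)$, so $\mathbb L+\operatorname{Im}\mathcal W=\mathbb S^{|\beta|}$ by (13). Hence $\operatorname{aff}C\subseteq\operatorname{Im}J+\operatorname{Im}V$, and the W-SRCQ gives $\operatorname{Im}J+\operatorname{Im}V=\mathbb Y$.

For this $\mathcal W$, (12) forces $X(d)_{U^\perp U^\perp}=0$, and the form in (12) equals
$$q(d)+2\tau\|X(d)_{UU^\perp}\|^2 .$$
If the last term vanishes and $d\ne0$, then $X(d)\in\mathbb L\cap\mathbb S(U)=\{0\}$, so $q(d)>0$. By compactness of the unit sphere, the form is positive definite for large $\tau$. $\square$

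## 5 A semismooth Newton method with correction and selection

For $z=(x,\xi,\Gamma)$, let $(\lambda_i,p_i)$ be orthonormal eigenpairs of $A(z)=g(x)+\Gamma$. We use the correction of [8],
$$\mathcal P_\delta(z)=\Big(x,\ \xi,\ \Gamma-\sum_{|\lambda_i|\le\delta}\lambda_ip_ip_i^T\Big).$$
Fix a positive definite $R\in\mathbb S^n$. Let $\mathcal U^j_z\in\partial_BF(z)$ be the element $\mathcal U^j(P_\beta^TRP_\beta)$ of Section 4, with all derivatives and eigenvectors evaluated at $z$.

**Algorithm 1.** Given $\hat z^0$, $\delta>0$ and $R$, set $z^0=\mathcal P_\delta(\hat z^0)$. For $k=0,1,\dots$:

1. Among the elements $\mathcal U^j_{z^k}$ with $0\le j\le\dim\operatorname{Null}A(z^k)$, choose one with the largest $\sigma_{\min}$, and call it $U^k$.
2. Set $z^{k+1}=\mathcal P_\delta\big(z^k-(U^k)^{-1}F(z^k)\big)$.

**Theorem 7.** Let $\bar z$ be a KKT point of (9) at which $\partial_CF(\bar z)$ contains a nonsingular element. Let $\delta>0$ be smaller than the modulus of every nonzero eigenvalue of $\bar A$. For almost every $R$ and all $\hat z^0$ near $\bar z$, Algorithm 1 is well defined and converges Q-superlinearly to $\bar z$. The rate is Q-quadratic if $f$, $h$ and $g$ have locally Lipschitz second derivatives.

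*Proof.* The linear mapping $R\mapsto P_\beta^TRP_\beta$ is onto. By Theorem 5(ii), for almost every $R$ its value at $\bar z$ has simple eigenvalues and some $\mathcal U^j_{\bar z}$ is nonsingular. Since $\Pi$ commutes with orthogonal conjugation, this element does not depend on the choice of $P$.

Let $\hat z$ be near $\bar z$ and $z=\mathcal P_\delta(\hat z)$. Eigenvalues are Lipschitz continuous, so $A(z)$ has the same index sets as $\bar A$, and $\|z-\bar z\|=O(\|\hat z-\bar z\|)$. As $\hat z\to\bar z$, every cluster point of the eigenvector matrices of $A(z)$ is an eigenvector matrix of $\bar A$. By (10), $\mathcal U^j_z\to\mathcal U^j_{\bar z}$. Hence the element $U$ selected at $z$ has a uniformly bounded inverse.

The next iterate $z^+$ therefore satisfies
$$\|z^+-\bar z\|=O\big(\|F(z)-U(z-\bar z)\|\big).$$
By semismoothness the right side is $o(\|z-\bar z\|)$. Under the additional assumption $F$ is strongly semismooth, and the right side is $O(\|z-\bar z\|^2)$. Induction completes the proof. $\square$

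*Remark 4.* The hypothesis of Theorem 7 is the weakest possible for methods whose generalized Jacobians have bounded inverses. Indeed, suppose that $z^k\to\bar z$ and that $U^k\in\partial_CF(z^k)$ have bounded inverses. Then every cluster point of $U^k$ is a nonsingular element of $\partial_CF(\bar z)$.

## 6 Conclusions

For every closed convex constraint set, a flat line is the only possible obstruction to a nonsingular Bouligand element of the KKT mapping, and the W-SOC with the W-SRCQ removes it. For the NLSDP the obstruction is exactly a common null vector of $\mathcal U_0$ and $\mathcal U_I$, and the Clarke Jacobian offers no advantage for existence.

Two questions remain. Our polynomial bound requires $Q\succeq0$, and we do not know whether it extends to indefinite problems. The selection rule in Algorithm 1 is stated for one semidefinite block, and an equally inexpensive rule for many blocks would be useful.
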